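\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\cS}{\mathcal S}

\title[A short proof of the crowding bounds]{A short proof of the large deviation bounds for crowding in finite $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Large deviations, $\beta$-ensemble, Coulomb gas, crowding.}

\begin{document}

\begin{abstract}
Consider a $\beta$-ensemble of $n$ points on the line or the plane, with a continuous potential that grows at least like $\beta'\log|z|$ for some $\beta'>\beta$. We give a short, self-contained proof of the theorem of Adhikari and Majumder on the fraction of points in a set $U$. On the line, if $\partial U$ is polar, this fraction satisfies a large deviation principle with speed $n^2$ and a good rate function. In the plane it satisfies the lower bound, and also the upper bound for closed sets that meet their comparison condition. No large deviation theorem is quoted. The main step displaces a single configuration so that no distance between two points decreases. This replaces the smoothing of measures, partitions and entropy estimates of earlier proofs.
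\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{The large deviation principle}
Large deviation theory measures the exponential cost of rare events; see \cite{DZ}. A function $J$ from a metric space to $[0,\infty]$ is a \emph{good rate function} if the sets $\{J\le b\}$, $b<\infty$, are compact. Random elements $Y_n$ of the space satisfy the \emph{large deviation principle} (LDP) with speed $n^2$ and rate $J$ if
\[
\liminf_{n\to\infty}\frac1{n^2}\log \PP(Y_n\in O)\ge-\inf_O J,
\qquad
\limsup_{n\to\infty}\frac1{n^2}\log \PP(Y_n\in F)\le-\inf_F J
\]
for all open $O$ and all closed $F$. Adhikari and Majumder \cite{AM} obtained bounds of this kind for the fraction of the points of a $\beta$-ensemble that fall in a given set. This article gives a simpler proof of their theorem.

\subsection{The finite $\beta$-ensembles}
Let $\F$ be $\R$ or $\C$, let $d\in\{1,2\}$ be its real dimension, and let $m$ be Lebesgue measure on $\F$. Fix $\beta>0$ and a potential $V$.

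\begin{assumption}\label{ass:V}
The function $V:\F\to[0,\infty)$ is continuous, and for some $\beta'>\beta$ we have $V(z)\ge\beta'\log|z|$ whenever $|z|$ is large.
\end{assumption}

The energy and the empirical measure of a configuration $z\in\F^n$ are
\[
H_n(z)=n\sum_{i=1}^nV(z_i)-\beta\sum_{i<j}\log|z_i-z_j|,
\qquad
L_n=\frac1n\sum_{i=1}^n\delta_{z_i}.
\]
Put $d\QQ_n=e^{-H_n}\,dm^{\otimes n}$ and $Z_n=\QQ_n(\F^n)$. The \emph{finite $\beta$-ensemble} is the law $\PP_n=\QQ_n/Z_n$; we shall see that $Z_n<\infty$ for large $n$. The \emph{crowding} of a set $U$ is the fraction $L_n(U)$, written $n^{-1}\mathcal X^{\F}_{n,\beta}(U)$ in \cite{AM}.

Let $M_1(\F)$ be the space of Borel probability measures on $\F$ with the weak topology. For $\mu\in M_1(\F)$ with $\int V\,d\mu<\infty$, set
\[
\Sigma(\mu)=\iint\log|z-w|\,d\mu(z)\,d\mu(w)\in[-\infty,\infty),
\qquad
E(\mu)=\int V\,d\mu-\frac\beta2\Sigma(\mu).
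\]
For all other $\mu$, set $E(\mu)=\infty$. Let $c_\beta=\inf E$ and $I_\beta=E-c_\beta$. Recall that a set is \emph{polar} if $\Sigma(\mu)=-\infty$ for every probability measure $\mu$ carried by a compact subset of it.

\begin{assumption}\label{ass:U}
The set $U\subset\F$ is Borel. If $\F=\R$, its boundary $\partial U$ is polar.
\end{assumption}

Fix $c,\delta_0>0$ and write $(\partial U)_\epsilon=\{z:\operatorname{dist}(z,\partial U)<\epsilon\}$. As in \cite{AM}, define
\begin{align*}
M_1^*(\R)&=\{\mu\in M_1(\R):\mu(\partial U)=0\},\\
M_1^*(\C)&=\{\mu\in M_1(\C):\mu((\partial U)_\epsilon)\le c\epsilon\text{ for }0<\epsilon\le\delta_0\},\\
\gamma(x)&=\inf\{I_\beta(\mu):\mu\in M_1^*(\F),\ \mu(U)=x\},\qquad x\in[0,1],
\end{align*}
where $\inf\emptyset=\infty$. For $A\subseteq[0,1]$, let $\cS_A=\{\mu\in M_1(\F):\mu(U)\in A\}$ and $\cS_A^*=\cS_A\cap M_1^*(\F)$.

\begin{theorem}\label{thm}
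Under Assumptions \ref{ass:V} and \ref{ass:U}, $\gamma$ is a good rate function on $[0,1]$, and the following hold.
\begin{enumerate}
\item[(i)] If $O$ is open in $[0,1]$, then
\[
\liminf_{n\to\infty}\frac1{n^2}\log\PP_n(L_n(U)\in O)\ge-\inf_O\gamma.
\]
\item[(ii)] Let $F\subseteq[0,1]$ be closed. If $\F=\C$, suppose also that for some $0\le\alpha<2$ and all large $n$,
\begin{equation}\label{eq:cond}
\PP_n(L_n\in\cS_F\setminus\cS_F^*)\le e^{n^\alpha}\,\PP_n(L_n\in\cS_F^*).
\end{equation}
Then
\[
\limsup_{n\to\infty}\frac1{n^2}\log\PP_n(L_n(U)\in F)\le-\inf_F\gamma.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm} contains \cite[Theorem 1]{AM}, which has the same rate function and the same condition \eqref{eq:cond}. That paper also assumes $\beta'>1$. In the plane it further assumes that $V\in C^{1,1}_{\mathrm{loc}}$, that $U$ is a bounded domain with rectifiable boundary of finite length, and that $c$ is twice this length. These hypotheses are not needed here.
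\end{remark}

We deduce the theorem from the following proposition. Its proof is the same on the line and in the plane.

\begin{proposition}\label{prop}
Let $V$ satisfy Assumption \ref{ass:V}.
\begin{enumerate}
\item[(a)] The set $\{E\le b\}$ is compact in $M_1(\F)$ for every $b\in\R$.
\item[(b)] Let $\cS\subseteq M_1(\F)$ be such that the events $\{L_n\in\cS\}$ are Borel. Then
\[
\limsup_{n\to\infty}\frac1{n^2}\log\QQ_n(L_n\in\cS)\le-\inf_{\overline{\cS}}E.
\]
\item[(c)] Let $U\subset\F$ be any Borel set, and let $O$ be open in $[0,1]$. If $\mu\in M_1(\F)$ satisfies $\mu(\partial U)=0$ and $\mu(U)\in O$, then
\[
\liminf_{n\to\infty}\frac1{n^2}\log\QQ_n(L_n(U)\in O)\ge-E(\mu).
\]
\end{enumerate}
\end{proposition}

\subsection{Related work and motivation}
The LDP for $L_n$ goes back to Ben Arous and Guionnet \cite{BG} on the line, and to Ben Arous and Zeitouni \cite{BZ} and Hiai and Petz \cite{HP} in the plane. General potentials are treated in \cite{AGZ,CGZ,Hardy}. Proposition \ref{prop} also follows from these works, but quoting them would leave the main difficulty inside the citation. That difficulty is the lower bound, where one must find enough configurations of low energy despite the singularity of the logarithm.

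Adhikari and Majumder quote the LDP for $L_n$ on the line. In the plane they smooth the measure, cut a square into cells of equal mass, place well separated points in the cells, and compare the discrete and continuous energies. The shortest earlier route that we know applies Jensen's inequality to a product measure. It is due to Dupuis, Laschos and Ramanan \cite{DLR} and Garc\'ia-Zelada \cite{GZ}; see also \cite{Serfaty}. Bouali \cite[Section 3]{Bouali} recently gave a concise version for the elliptic Ginibre ensemble and applied it to the number of points in a half-plane. This route needs a measure of finite entropy, so one still has to smooth the measure and control its energy under smoothing. Bloom, Levenberg and Wielonsky \cite{BLW} instead compare integrals of the weighted Vandermonde determinant with its maxima, using Bernstein--Markov inequalities.

Our proof rests on an elementary observation. Take any configuration. Add to the real parts small increments that are ordered like the real parts, and do the same, separately, for the imaginary parts. Then no distance decreases, and the configurations obtained fill a volume $e^{-O(n\log n)}$. So one configuration of low energy is enough, however close its points are to each other. We find one by sampling from the given measure conditioned on a compact set. The measure may be singular, and the singularity of the logarithm never has to be estimated.

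Ordered increments on the line come from the argument of Ben Arous and Guionnet, where they are added to the quantiles of the measure; see the proof of \cite[Theorem 2.6.1]{AGZ}. A related move appears in \cite{Bouali}, where two halves of a measure are pulled apart before smoothing. Finding a configuration by averaging is familiar from the Fekete--Szeg\H{o} theorem \cite[Section 5.5]{Ransford}. Our contribution is to order the increments one coordinate at a time and to apply them to a sampled configuration; we have not found this in the literature. Parts (a) and (b) use the usual truncation argument, in a form close to \cite{GZ} and \cite[Lemma 3.1]{Bouali}. The deduction of the theorem adapts the proof of the contraction principle \cite[Theorem 4.2.1]{DZ}, and the facts about $M_1^*(\F)$ that we reprove in Lemma \ref{lem:star} were observed in \cite{AM}.

Section \ref{sec:pre} collects basic inequalities, and Section \ref{sec:thm} derives Theorem \ref{thm} from Proposition \ref{prop}. Parts (a) and (b) of the proposition are proved in Section \ref{sec:upper}, and part (c) in Section \ref{sec:lower}.

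\section{Preliminaries and basic results}\label{sec:pre}

\subsection{Weak convergence}
Besides Markov's inequality and the weak law of large numbers, we quote only the following textbook facts.

\begin{result}[{\cite[Chapter 1]{Bill}}]\label{res}
The space $M_1(\F)$ is metrizable, and its tight subsets have compact closure. If $\mu_j\to\mu$ in $M_1(\F)$, then $\mu_j\otimes\mu_j\to\mu\otimes\mu$ weakly, $\mu(A)\le\liminf_j\mu_j(A)$ for open $A$, and $\mu_j(A)\to\mu(A)$ for Borel $A$ with $\mu(\partial A)=0$.
\end{result}

\subsection{A nonnegative kernel}
Adding a constant $C$ to $V$ adds $C$ to $E$ and $Cn^2$ to $H_n$, which affects neither the theorem nor the proposition. We therefore assume from now on that
\[
V(z)\ge\beta'\log(1+|z|)\qquad\text{for all }z\in\F.
\]
Let $\theta=1-\beta/\beta'\in(0,1)$. Since $|z-w|\le(1+|z|)(1+|w|)$,
\[
k(z,w):=\tfrac12\bigl(V(z)+V(w)-\beta\log|z-w|\bigr)\ge\tfrac\theta2\bigl(V(z)+V(w)\bigr)\ge0.
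\]
In terms of this kernel,
\begin{equation}\label{eq:kernel}
E(\mu)=\iint k\,d\mu\,d\mu,\qquad
H_n(z)=\sum_{i\ne j}k(z_i,z_j)+\sum_iV(z_i),
\end{equation}
and so
\begin{equation}\label{eq:coercive}
E(\mu)\ge\theta\int V\,d\mu,\qquad
H_n(z)\ge\theta n\sum_iV(z_i)=\theta n^2\int V\,dL_n.
\end{equation}
The uniform measure on a ball has finite energy, hence $0\le c_\beta<\infty$. If $\mu(K)>0$, let $\mu_K=\mu(\,\cdot\cap K)/\mu(K)$. As $k\ge0$,
\begin{equation}\label{eq:restrict}
E(\mu_K)\le E(\mu)/\mu(K)^2.
\end{equation}

\section{Proof of Theorem \ref{thm}}\label{sec:thm}
We take Proposition \ref{prop} for granted in this section. We also need one lemma, proved after the theorem.

\begin{lemma}\label{lem:star}
Under Assumptions \ref{ass:V} and \ref{ass:U}, the following hold.
\begin{enumerate}
\item Every $\mu\in M_1^*(\F)$ has $\mu(\partial U)=0$, and $f(\mu)=\mu(U)$ is continuous on $M_1^*(\F)$.
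\item The set $M_1^*(\R)$ contains every $\mu\in M_1(\R)$ with $E(\mu)<\infty$.
\item The set $M_1^*(\C)$ is closed in $M_1(\C)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}]
Apply Proposition \ref{prop}(b) to $\cS=M_1(\F)$, and apply (c) to the empty set, with $O=[0,1]$ and arbitrary $\mu$. This gives $n^{-2}\log Z_n\to-c_\beta$. Hence (b) and (c) hold with $\PP_n$ and $I_\beta$ in place of $\QQ_n$ and $E$. By definition, $\inf_A\gamma=\inf_{\cS_A^*}I_\beta$ for every $A\subseteq[0,1]$.

\smallskip
\noindent\emph{Proof of (i).} By Lemma \ref{lem:star}(1), part (c) applies to each $\mu\in\cS_O^*$. Take the supremum over these $\mu$.

\smallskip
\noindent\emph{Proof of (ii) for $\F=\R$.} Suppose that $\mu_j\in\cS_F$, $\mu_j\to\mu$ and $E(\mu)<\infty$. By Lemma \ref{lem:star}(2), $\mu(\partial U)=0$, so $\mu(U)=\lim_j\mu_j(U)\in F$. Thus every measure of finite energy in $\overline{\cS_F}$ lies in $\cS_F^*$, and (b) with $\cS=\cS_F$ gives the bound.

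\smallskip
\noindent\emph{Proof of (ii) for $\F=\C$.} By \eqref{eq:cond}, for large $n$,
\[
\PP_n(L_n(U)\in F)\le(1+e^{n^\alpha})\,\PP_n(L_n\in\cS_F^*).
\]
The set $\cS_F^*$ is closed by Lemma \ref{lem:star}(1) and (3). Since $\alpha<2$, part (b) with $\cS=\cS_F^*$ gives the bound.

\smallskip
\noindent\emph{The rate function is good.} The sets $\mathcal K_t=\{I_\beta\le t\}\cap M_1^*(\F)$ are compact, by (a) and Lemma \ref{lem:star}(2) and (3). So are their continuous images $f(\mathcal K_t)$, and so is $\{\gamma\le b\}=\bigcap_{t>b}f(\mathcal K_t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:star}]
(1) On the line, $\mu(\partial U)=0$ by definition. In the plane, $\mu(\partial U)\le c\epsilon$ for all small $\epsilon>0$. Continuity follows from Result \ref{res}.

(2) If $\mu(\partial U)>0$, choose a compact $K\subset\partial U$ with $\mu(K)>0$. Then $E(\mu_K)=\infty$ because $\partial U$ is polar, and \eqref{eq:restrict} gives $E(\mu)=\infty$.

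(3) Each $(\partial U)_\epsilon$ is open, so the inequality $\mu((\partial U)_\epsilon)\le c\epsilon$ passes to weak limits by Result \ref{res}.
\end{proof}

\section{Proof of Proposition \ref{prop}: compactness and the upper bound}\label{sec:upper}

\begin{proof}[Proof of Proposition \ref{prop}(a)]
For $R>0$ the kernel $\min(k,R)$ is bounded and continuous, so $E_R(\mu)=\iint\min(k,R)\,d\mu\,d\mu$ is continuous in $\mu$. By monotone convergence, $E=\sup_RE_R$. Hence $\{E\le b\}$ is closed. By \eqref{eq:coercive} it lies in
\[
\mathcal T_b=\Bigl\{\mu\in M_1(\F):\theta\int V\,d\mu\le b\Bigr\},
\]
which is tight because $V\ge0$ and $V(z)\to\infty$ as $|z|\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}(b)]
Fix a real $b<\inf_{\overline\cS}E$. We claim that $H_n>bn^2$ on $\{L_n\in\cS\}$ for all large $n$. If not, then for infinitely many $n$ there is a configuration with $H_n\le bn^2$ whose empirical measure $\mu_n$ lies in $\cS$. By \eqref{eq:coercive} and \eqref{eq:kernel},
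\[
\mu_n\in\mathcal T_b\qquad\text{and}\qquad E_R(\mu_n)\le b+R/n,
\]
where $R/n$ accounts for the diagonal terms. A subsequence therefore converges to some $\mu\in\overline\cS$ with $E_R(\mu)\le b$ for every $R$. Then $E(\mu)\le b$, contrary to the choice of $b$.

Let $0<\epsilon<1$. For large $n$, the claim and \eqref{eq:coercive} give $H_n\ge(1-\epsilon)bn^2+\epsilon\theta n\sum_iV(z_i)$ on $\{L_n\in\cS\}$. Hence
\[
\QQ_n(L_n\in\cS)\le e^{-(1-\epsilon)bn^2}\Bigl(\int_\F(1+|z|)^{-\epsilon\theta\beta'n}\,dm(z)\Bigr)^n.
\]
The integral is at most $1$ for large $n$, so the upper limit in (b) is at most $-(1-\epsilon)b$. Let $\epsilon\downarrow0$ and $b\uparrow\inf_{\overline\cS}E$.
\end{proof}

\section{Proof of Proposition \ref{prop}: the lower bound}\label{sec:lower}
The next lemma turns one configuration into a set of configurations of known volume. We prove it at the end of the section.

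\begin{lemma}\label{lem:spread}
For every $a\in\F^n$ and $\delta>0$ there is a compact set $G(a)\subset\F^n$ of Lebesgue measure $(\delta^n/n!)^d$ such that every $z\in G(a)$ satisfies
\[
|z_i-a_i|\le d\delta\qquad\text{and}\qquad|z_i-z_j|\ge|a_i-a_j|\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}(c)]
We may assume that $E(\mu)<\infty$. Fix $b>E(\mu)$ and $\epsilon>0$. Since $\mu(\partial U)=0$, there are compact sets $K\subset\F\setminus\partial U$ with $\mu(K)$ arbitrarily close to $1$. By \eqref{eq:restrict}, and because $O$ is open, we can choose $K$ so that $\nu=\mu_K$ satisfies $E(\nu)<b$ and $\nu(U)\in O$.

\smallskip
\noindent\emph{Finding one configuration.} Under $\nu^{\otimes n}$, the nonnegative variable $H_n$ has mean $n(n-1)E(\nu)+n\int V\,d\nu$, by \eqref{eq:kernel}. Also, $L_n(U)$ is an average of $n$ independent Bernoulli variables with mean $\nu(U)$. Markov's inequality and the weak law of large numbers give
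\[
\limsup_{n\to\infty}\nu^{\otimes n}(H_n>bn^2)\le\frac{E(\nu)}b<1,
\qquad
\lim_{n\to\infty}\nu^{\otimes n}(L_n(U)\notin O)=0.
\]
So for each large $n$ there is $a\in K^n$ with $H_n(a)\le bn^2$ whose fraction of points in $U$ belongs to $O$.

\smallskip
\noindent\emph{Displacing it.} By compactness of $K$ and continuity of $V$, there is $\delta>0$, independent of $n$, with the following property. For every $x\in K$, the closed ball of radius $d\delta$ about $x$ misses $\partial U$, and $V\le V(x)+\epsilon$ on this ball. The ball is connected, so it lies either in $U$ or in its complement.

Let $z\in G(a)$. Then $z_i\in U$ exactly when $a_i\in U$, so $L_n(U)\in O$ at $z$. Moreover $V(z_i)\le V(a_i)+\epsilon$ and no distance has decreased, so $H_n(z)\le H_n(a)+\epsilon n^2$. Integrating over $G(a)$ gives
\[
\QQ_n(L_n(U)\in O)\ge\Bigl(\frac{\delta^n}{n!}\Bigr)^de^{-(b+\epsilon)n^2}.
\]
Since $\log n!=o(n^2)$, the lower limit in (c) is at least $-(b+\epsilon)$. Let $\epsilon\downarrow0$ and $b\downarrow E(\mu)$.
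\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Let $\F=\R$. Choose a permutation $\sigma$ with $a_{\sigma(1)}\le\dots\le a_{\sigma(n)}$, and put
\[
G(a)=\{a+t:0\le t_{\sigma(1)}\le\dots\le t_{\sigma(n)}\le\delta\}.
\]
This is a simplex of volume $\delta^n/n!$, and each point moves by at most $\delta$. The numbers $a_i-a_j$ and $t_i-t_j$ never have opposite signs, so $z=a+t$ satisfies $|z_i-z_j|\ge|a_i-a_j|$.

For $\F=\C$, put
\[
G(a)=\{z\in\C^n:\operatorname{Re}z\in G(\operatorname{Re}a),\ \operatorname{Im}z\in G(\operatorname{Im}a)\}.
\]
This product set has volume $(\delta^n/n!)^2$, and each point moves by at most $2\delta$. By the real case, the real and imaginary parts of $z_i-z_j$ are at least as large in absolute value as those of $a_i-a_j$. Hence $|z_i-z_j|\ge|a_i-a_j|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM}
K.~Adhikari and S.~Majumder.
\newblock Large deviations of crowding in finite $\beta$-ensembles.
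\newblock arXiv:2605.18198, 2026.

\bibitem{AGZ}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni.
\newblock {\em An introduction to random matrices}.
\newblock Cambridge University Press, 2010.

\bibitem{BG}
G.~Ben~Arous and A.~Guionnet.
\newblock Large deviations for Wigner's law and Voiculescu's non-commutative entropy.
\newblock {\em Probab. Theory Related Fields}, 108:517--542, 1997.

\bibitem{BZ}
G.~Ben~Arous and O.~Zeitouni.
\newblock Large deviations from the circular law.
\newblock {\em ESAIM Probab. Stat.}, 2:123--134, 1998.

\bibitem{Bill}
P.~Billingsley.
\newblock {\em Convergence of probability measures}.
\newblock Wiley, second edition, 1999.

\bibitem{BLW}
T.~Bloom, N.~Levenberg, and F.~Wielonsky.
\newblock Logarithmic potential theory and large deviation.
\newblock {\em Comput. Methods Funct. Theory}, 15, 2015. arXiv:1407.7481.

\bibitem{Bouali}
M.~Bouali.
\newblock Elliptic Ginibre ensembles under half-plane and index constraints.
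\newblock arXiv:2612.41464.

\bibitem{CGZ}
D.~Chafa\"i, N.~Gozlan, and P.-A. Zitt.
\newblock First-order global asymptotics for confined particles with singular pair repulsion.
\newblock {\em Ann. Appl. Probab.}, 24(6):2371--2413, 2014.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni.
\newblock {\em Large deviations techniques and applications}.
\newblock Springer, second edition, 1998.

\bibitem{DLR}
P.~Dupuis, V.~Laschos, and K.~Ramanan.
\newblock Large deviations for configurations generated by Gibbs distributions with energy functionals consisting of singular interaction and weakly confining potentials.
\newblock {\em Electron. J. Probab.}, 25, 2020. arXiv:1511.06928.

\bibitem{GZ}
D.~Garc\'ia-Zelada.
\newblock A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures on manifolds.
\newblock {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 55, 2019. arXiv:1703.02680.

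\bibitem{Hardy}
A.~Hardy.
\newblock A note on large deviations for 2D Coulomb gas with weakly confining potential.
\newblock {\em Electron. Commun. Probab.}, 17, no.~19, 2012.

\bibitem{HP}
F.~Hiai and D.~Petz.
\newblock {\em The semicircle law, free random variables and entropy}.
\newblock American Mathematical Society, 2000.

\bibitem{Ransford}
T.~Ransford.
\newblock {\em Potential theory in the complex plane}.
\newblock Cambridge University Press, 1995.

\bibitem{Serfaty}
S.~Serfaty.
\newblock Lectures on Coulomb and Riesz gases.
\newblock arXiv:2407.21194, 2024.

\end{thebibliography}

\end{document}
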